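# A Sharp Smoothness Threshold for Sampling Control Groups Under Convex Balance Measures

Claude

*Autonomous unpublished manuscript*

Balance optimization subset selection searches for a control group by exchanging one unit at a time. This paper determines how the smoothness of the balance measure governs the worst-case behavior of that search. Let a group of $N$ units have an imbalance vector $y\in\mathbb R^d$ that changes by at most one in $\ell_1$ norm under an exchange, and give the group probability proportional to $\exp(-F(y/\sigma))$. Suppose that $F$ is convex, that its first $k$ derivatives are bounded in suitable norms, and that its higher derivatives up to order $k$ are dominated by its Hessian. If $\sigma\ge Ck^{3/2}N^{1/(2k)}\sqrt{\log(Nd)}$, the exchange chain mixes in polynomial time on every data set. The exponent is optimal for every fixed $k$. At scale $N^{1/(2k)-\delta}$ the chain can need $\exp(N^c)$ steps, and no polynomial-time sampler exists unless NP = RP. For an arbitrary convex criterion, an inverse-polynomial spectral gap holds once its weight is convolved with a Gaussian of width $C\sqrt{\log N}$.

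*Subject classifications:* causal inference; balance optimization; simulated annealing; computational complexity.

## 1. Problem Description

An observational study compares treated units with controls that were not assigned at random. The comparison is credible only if the two groups have similar covariates. Nikolaev et al. (2013) proposed to obtain this similarity directly, by optimizing a balance measure over subsets of the control pool. They called the approach *Balance Optimization Subset Selection* (BOSS), showed that it is NP-hard, and attacked it by simulated annealing with 1-exchange moves.

BOSS was meant to accept any balance measure. It was also meant to return many good control groups, so that the spread of the resulting estimates could be examined. Its authors left open how well the search traverses these groups, and they found that the answer depends on the measure: a chi-square objective performed well, whereas the Kolmogorov–Smirnov statistic stalled the search. Both are convex functions of the imbalance. Which property of a convex measure, then, guarantees that the search works?

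To make the question precise, let $a_j\in\mathbb R^d$ be the features of control $j$, such as covariates, their products, or bin indicators. Let $b$ be the feature total of the $N$ treated units. A control group $S$ of size $N$ has imbalance

$$y(S)=\sum_{j\in S}a_j-b .$$

Put $\Delta_p=\max_{i,j}\|a_i-a_j\|_p$. Run at a fixed scale $\sigma$, the search has an equilibrium law proportional to $\exp(-F(y(S)/\sigma))$. A smaller scale demands closer balance, and when $F$ is a norm, $\sigma$ is the temperature. The main result (Theorems 2 and 3) concerns convex measures that are smooth of order $k$ in the sense of Assumption 1 below. For fixed $k$ and $d$ polynomial in $N$, the smallest scale at which equilibrium is always reached in polynomial time is

$$\sigma=\Delta_1\,N^{1/(2k)+o(1)}. \tag{1}$$

No other algorithm improves this exponent unless NP = RP. The case $k=1$ is the scale of chance imbalance under random selection. Each further derivative lowers the threshold, and measures that are smooth of every order need only a polylogarithmic scale.

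Earlier work on BOSS concerns exact and approximate minimization (Sauppe et al. 2014). Exchange chains are also used to draw balanced experimental assignments (Zhu and Liu 2021, Lu et al. 2026). For general 0–1 problems, Morris and Sinclair (2004) handle a fixed number of knapsack constraints. Barvinok (2021) treats many quadratic penalties in quasi-polynomial time, under sparsity conditions and bounds on weighted row sums.

The closest mixing results concern spin systems. Eldan et al. (2022) treat quadratic energies of small spectral width. Koehler et al. (2022) allow a convex quadratic part at a cost exponential in its trace, and Anari, Koehler, and Vuong (2024) allow an arbitrarily strong quadratic penalty on the sum of the spins. Guo et al. (2026) balance vectors with an Ising model, using a criterion on the entrywise hyperbolic tangent of its interactions. These results concern pairwise energies. Anari, Jain, et al. (2024) cover general energies whose discrete Hessian has small operator norm. On some of the present inputs, that condition forces $\sigma$ to be of order $\Delta_1\sqrt N$, however smooth $F$ is.

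Several tools used here are borrowed. Complex Langevin dynamics is due to Parisi (1983), and the interpolation used to justify it follows the formal scheme of Aarts et al. (2010). Duplicating a spin system is a classical device (Lebowitz 1974). The passage from covariance bounds to a spectral gap is the local-to-global argument of Alev and Lau (2020) and Anari et al. (2020). The width $\sqrt{\log N}$ is familiar from Gaussian smoothing of lattices (Micciancio and Regev 2007).

Section 2 proves the upper bound in (1), §3 proves the lower bound, and §4 lists open questions. Note that the results concern sampling at a fixed scale in the worst case. They do not solve the minimization problem, and they make no claim about the bias of a treatment effect estimate.

## 2. Sampling Approach

The argument first treats weights obtained by Gaussian smoothing of a log-concave measure. It then shows that a smooth convex measure gives such a weight, up to an error that the chain tolerates. Throughout this section, $C$ and $c$ are positive absolute constants that may change between occurrences, and $|\cdot|$ is the Euclidean norm.

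### 2.1. Modeling Balance Measures

The sampling problem is as follows.

**Given:** features $a_1,\dots,a_M$, not all equal; a target $b$; a size $2\le N<M$; offsets $h_j\in\mathbb R$; and a positive weight $w$ on $\mathbb R^d$.

**Objective:** draw a group of size $N$ from

$$\mu(S)\propto \exp\Big(\sum_{j\in S}h_j\Big)\,w(y(S)). \tag{2}$$

The offsets may be zero, or may express preferences such as estimated propensities. The *1-exchange chain* picks $i\in S$ and $j\notin S$ uniformly. It moves to $S^{ij}=S\setminus\{i\}\cup\{j\}$ with probability $\min\{1,\mu(S^{ij})/\mu(S)\}$. Its spectral gap is denoted by $\mathrm{gap}$. Started at $S_0$, its lazy version is within total variation distance $\delta$ of $\mu$ after $\lceil(2/\mathrm{gap})\log(1/(\delta\mu(S_0)))\rceil$ steps (Levin and Peres 2017, Chapter 12).

**Assumption 1 (Smoothness of Order $k$).** *The function $F:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz in the $\ell_1$ norm. If $k\ge2$, it is $k$ times continuously differentiable, and*

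$$|D^rF(y)[u,z_2,\dots,z_r]|\le r!\,\|u\|_1, \tag{3}$$

$$|D^rF(y)[v,v,z_3,\dots,z_r]|\le r!\,D^2F(y)[v,v] \tag{4}$$

*for $2\le r\le k$, all $y,u,v$, and all $z_l$ with $\|z_l\|_\infty\le1$.*

Expression (4) is a higher-order form of the generalized self-concordance of Bach (2010). A separable measure $\sum_i\varphi_i(y_i)$ has order $k$ if each $\varphi_i$ satisfies $|\varphi_i'|\le1$, $0\le\varphi_i''\le1$, and $|\varphi_i^{(r)}|\le r!\,\varphi_i''$ for $3\le r\le k$.

The difference-of-means objective of Nikolaev et al. (2013) is a multiple of $\|y\|_1$, which has order one. Replacing $|t|$ by $\varphi_0(t)=\log\cosh(t/4)$ gives a measure of every order. Indeed, $|\varphi_0''(t+z)|\le2\varphi_0''(t)$ for complex $|z|\le1$, so Cauchy's estimate gives

$$|\varphi_0^{(r)}|\le2(r-2)!\,\varphi_0'' . \tag{5}$$

A nonseparable example of every order is the soft maximum $\log\sum_l\exp(c_l\cdot y)$ with $\|c_l\|_1\le1/20$. Its Hessian form is $\frac12\sum_{l,m}p_lp_m((c_l-c_m)\cdot v)^2$, where the $p_l$ are the normalized exponentials. A complex shift of $y$ of sup norm at most $e$ multiplies each $|p_l|$ by at most $\sqrt2$. Cauchy's estimate gives (4), and (3) follows because $D^2F[v,v]\le\|v\|_\infty^2$.

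### 2.2. The Value of Gaussian Smoothing

Call a finite positive function $W$ *$\tau$-smoothed* if

$$W(y)=\int e^{-|y-z|^2/(2\tau^2)}\,\kappa(dz),$$

where $\kappa$ has a log-concave density on some affine subspace, possibly a point. Translates of $W$ are $\tau$-smoothed. Moreover, for each $x$,

$$u\mapsto W(x+u)W(x-u)\quad\text{is even and }(\tau/\sqrt2)\text{-smoothed}. \tag{6}$$

This follows from the identity

$$|x+u-z|^2+|x-u-z'|^2=2\big|x-\tfrac{z+z'}2\big|^2+2\big|u-\tfrac{z-z'}2\big|^2,$$

because linear images of log-concave measures are log-concave (Prékopa 1973).

Below, $A$ denotes a matrix with columns $a_1,\dots,a_n$, where $n\le N$. The starting point is an inequality for a Gaussian weight.

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Let $|a_j|\le\varepsilon$, where $\varepsilon^2\le c_0/\log N$, and let $s\in\{\pm1\}^n$ have law proportional to $e^{-|As|^2/2}$. Then for all $\alpha\in\mathbb R^n$ and $v\in\mathbb R^d$,*

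$$E(\alpha\cdot s+v\cdot As)^2\le(1+7\varepsilon^2)|\alpha|^2+|v|^2 .$$

**Proof.** Projecting onto the span of the columns, assume $d\le n$. Normalize $|\alpha|^2+|v|^2=1$. Call a quantity *negligible* if its modulus is at most $CN^Ce^{-c/\varepsilon^2}$. Dot products of complex vectors are bilinear, and $\xi$ is a standard Gaussian vector in $\mathbb R^d$, independent of $s$.

*Step 1: A contracting diffusion.* Fix a smooth odd function $q$ with $0\le q'\le1$ that equals $x$ on $[-1/4,1/4]$ and is constant on $[3/8,\infty)$. Define

$$T(x+iy)=\tan(q(x)+iy)+x-q(x).$$

Since $|q|<\pi/8$, one can write $\sec^2(q(x)+iy)=g_1+ig_2$ with $|g_2|\le g_1\le2$. The real Jacobian of $T$ is

$$\begin{pmatrix}q'g_1+1-q'&-g_2\\ q'g_2&g_1\end{pmatrix}.$$

Its symmetric part has nonnegative diagonal and determinant at least $(1-q')(g_1-g_1^2/4)\ge0$. Hence $T$ is a monotone map of the plane. Its derivatives are bounded, and $T(-\bar z)=-\overline{T(z)}$. On the real line $T$ is real, with $|T(x)|\le2|x|$.

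For $\zeta\in\mathbb C^d$, put $T_j(\zeta)=T(a_j\cdot\zeta)$ and $V(\zeta)=\zeta+\sum_ja_jT_j(\zeta)$. Let $\Phi_t$ be the flow of

$$d\zeta_t=-V(\zeta_t)\,dt+\sqrt2\,dB_t,$$

where $B$ is a Brownian motion in $\mathbb R^d$. By monotonicity, $\Phi_t$ is $e^{-t}$-Lipschitz. The variational equation then bounds its second derivative by $Cn$. The flow preserves $\mathbb R^d$.

Start from $\zeta_0=\xi+iy$, with $y$ fixed and $|y|\le N$. Itô's formula bounds each fixed moment of $|\zeta_t|$ by $CN^C$, uniformly in $t$. The variable $X_t=\operatorname{Re}(a_j\cdot\zeta_t)$ is an odd function of $(\xi,B)$. Perturbing $(\xi,B)$ by $(\xi',\beta)$ changes $\zeta_t$ by at most

$$e^{-t}|\xi'|+\sqrt2\int_0^te^{-(t-u)}|\dot\beta_u|\,du\le\Big(|\xi'|^2+\int_0^t|\dot\beta_u|^2du\Big)^{1/2}.$$

Gaussian concentration and the Gaussian Poincaré inequality (Ledoux 2001) therefore give

$$EX_t^2\le\varepsilon^2,\qquad P(|X_t|\ge1/8)\le2e^{-1/(128\varepsilon^2)}. \tag{7}$$

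Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1/8,1/8]$, and one outside $(-1/4,1/4)$. Put $t_1=\varepsilon^{-2}$. Apply Itô's formula to $\chi(X_t)$, stopped when $|X_t|\ge1/4$. The probability of stopping by time $t_1$ is at most

$$E\chi(X_0)+C\int_0^{t_1}E\big[(1+|V(\zeta_t)|)\mathbf 1\{|X_t|\ge1/8\}\big]dt,$$

which is negligible by (7) and Cauchy–Schwarz. Thus, except with negligible probability, the path stays until time $t_1$ in

$$\Omega=\{\zeta:|\operatorname{Re}(a_j\cdot\zeta)|<1/4\text{ for all }j\},$$

where every $T_j$ is holomorphic.

*Step 2: Summation by parts.* Call a $C^1$ function $g$ *nearly holomorphic* if $|g|+|Dg|\le C(N+|\zeta|)^C$ and $E|\bar\partial g(\xi+iy)|$ is negligible, uniformly for $|y|\le N$. Here $\bar\partial g$ is the antiholomorphic part of the derivative. Examples are constants, $v\cdot\zeta$, and the $T_j$.

From now on, $\zeta=\xi+iAs$. Let $g$ be nearly holomorphic, and let $m(s)$ be bounded by one and not depend on $s_j$. Then

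$$E\big[m(s)\,(is_j+T_j(\zeta))\,g(\zeta)\big]\quad\text{is negligible}. \tag{8}$$

To prove this, insert the factor $1-\chi(a_j\cdot\xi)$, at negligible cost. Where this factor is nonzero,

$$is_j+T_j(\zeta)=\frac{is_j\,e^{-is_ja_j\cdot\zeta}}{\cos(a_j\cdot\zeta)} .$$

The function $G(z)=g(z)(1-\chi(\operatorname{Re}a_j\cdot z))/\cos(a_j\cdot z)$ is nearly holomorphic. Condition on the other signs, and put $x=\sum_{l\ne j}s_la_l$. The normalizing constant for $s_j$ is $Z=\sum_\pm e^{-|x\pm a_j|^2/2}\ge e^{-|x|^2/2}$. Since

$$e^{-|\xi|^2/2-|As|^2/2}=e^{-\zeta\cdot\zeta/2+i\zeta\cdot As},$$

the conditional expectation equals $i\,m(s)(I(1)-I(-1))/Z$, where

$$I(t)=(2\pi)^{-d/2}\int G(z)\,e^{-z\cdot z/2+iz\cdot x}\,d\xi,\qquad z=\xi+i(x+ta_j).$$

In $I'(t)$, subtract $i$ times the derivative of the integrand in the real direction $a_j$, which integrates to zero. Only $\bar\partial G$ survives. The exponential has modulus $\exp(-|\xi|^2/2-|x|^2/2+t^2|a_j|^2/2)$. Hence $I'(t)/Z$ is negligible for $|t|\le1$, which proves (8).

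*Step 3: Moving to real space.* Define

$$f(z)=\Big(v\cdot z-\sum_j\alpha_jT_j(z)\Big)^2-\sum_j\alpha_j^2T_j(z)^2,\qquad \psi_t(z)=Ef(\Phi_t(z)).$$

If the path from $z$ stays in $\Omega$ until time $t$, then $f\circ\Phi_t$ is holomorphic near $z$. The bounds of Step 1 and Cauchy–Schwarz therefore show that $\psi_t$ and its first derivatives are nearly holomorphic for $t\le t_1$. The backward equation and Gaussian integration by parts in $\xi$ give

$$\frac d{dt}E\psi_t(\zeta)=E\,D\psi_t(\zeta)[\xi-V(\zeta)]=-\sum_jE\,D\psi_t(\zeta)\big[(is_j+T_j(\zeta))a_j\big].$$

Taking the complex scalar outside $D\psi_t$ costs a negligible amount. By (8), the derivative is negligible, and so is its integral over $[0,t_1]$. Also $|\Phi_{t_1}(\zeta)-\Phi_{t_1}(\xi)|\le Ne^{-t_1}$. Hence $Ef(\zeta)-Ef(\Phi_{t_1}(\xi))$ is negligible. The point $\Phi_{t_1}(\xi)$ is real, so the first term of $f$ is nonnegative there. By (7),

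$$Ef(\Phi_{t_1}(\xi))\ge-4\varepsilon^2|\alpha|^2 .$$

*Step 4: Conclusion.* Put $Y=\alpha\cdot s+v\cdot As$. Then

$$|v|^2-EY^2=E(v\cdot\xi+iY)^2=E\Big(v\cdot\zeta+\sum_j\alpha_j\,is_j\Big)^2 .$$

Expand the last square. The terms $(\alpha_jis_j)^2$ sum to $-|\alpha|^2$. In every other term, (8) replaces the factors $is_j$ by $-T_j(\zeta)$, one at a time. The result is $-|\alpha|^2+Ef(\zeta)$, up to a negligible error. For small $c_0$, the total error is at most $\gamma=\varepsilon^2/(8N)$. By homogeneity, for all $\alpha$ and $v$,

$$EY^2\le(1+5\varepsilon^2)|\alpha|^2+(1+\gamma)|v|^2 .$$

Apply this to the pair $(\alpha+\gamma A^\top v,\,(1-\gamma)v)$, which defines the same $Y$. The bounds

$$|\alpha+\gamma A^\top v|^2\le(1+\varepsilon^2)|\alpha|^2+2n\gamma^2|v|^2,\qquad(1+\gamma)(1-\gamma)^2\le1-\gamma$$

complete the proof. □

The coefficient of $|v|^2$ is exactly one. This is what allows the passage to arbitrary convex criteria.

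**Lemma 2.** *Let $W$ be $\tau$-smoothed, and let $|a_j|\le\varepsilon\tau/\sqrt2$, with $\varepsilon$ as in Lemma 1. The law on $\{\pm1\}^n$ proportional to $W(As)$ has covariance matrix at most $(1+7\varepsilon^2)I$.*

**Proof.** Scale so that $\tau=1$, and put $\eta=7\varepsilon^2$. For $z\in\mathbb R^d$, draw $s$ and $s'$ independently from the law proportional to $e^{-|As-z|^2/2}$. Let $U=\{j:s_j\ne s'_j\}$. Given $U$ and the common signs, $s_U$ has law proportional to $e^{-|A_Us_U|^2}$. Apply Lemma 1 to $\sqrt2A_U$, and use $P(j\in U)\le1/2$, to obtain

$$\operatorname{Var}_z(\alpha\cdot s+v\cdot As)=2E(\alpha_U\cdot s_U+v\cdot A_Us_U)^2\le(1+\eta)|\alpha|^2+|v|^2 .$$

With $\Sigma_z=\operatorname{Cov}_z(s)$ and $H_z=I-A\Sigma_zA^\top$, this reads

$$2v\cdot A\Sigma_z\alpha-v^\top H_zv\le(1+\eta)|\alpha|^2-\alpha^\top\Sigma_z\alpha . \tag{9}$$

In particular, $H_z\succeq0$.

Only finitely many values of $W$ matter. By approximation, assume that $\kappa$ has a smooth, strongly log-concave density on $\mathbb R^d$. Give $(s,z)$ the joint law proportional to $e^{-|As-z|^2/2}\kappa(dz)$. The marginal density $e^{-Q}$ of $z$ is strongly log-concave, with $\nabla^2Q\succeq H_z$. The inequality of Brascamp and Lieb (1976) states that

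$$\operatorname{Var}g(z)\le E\big[\nabla g^\top(\nabla^2Q)^{-1}\nabla g\big]=E\sup_v\big\{2v\cdot\nabla g-v^\top\nabla^2Q\,v\big\}.$$

Take $g(z)=E[\alpha\cdot s\mid z]$, whose gradient is $A\Sigma_z\alpha$. By (9), $\operatorname{Var}g+E\,\alpha^\top\Sigma_z\alpha\le(1+\eta)|\alpha|^2$. The left side equals $\operatorname{Var}(\alpha\cdot s)$. □

### 2.3. Theoretical Aspects of the 1-Exchange Chain

Let $\mathcal M(\tau,\beta)$ consist of the laws on $\{\pm1\}^n$, $n\le N$, of the form

$$\nu(s)\propto e^{h\cdot s-\Psi(s)}\,W(As),$$

where $W$ is $\tau$-smoothed, $|a_j|\le1$, and one sign change alters $\Psi$ by at most $\beta$. This class is closed under conditioning on a sign. Write $s^j$ for $s$ with sign $j$ reversed, and $\operatorname{Var}_j$ for the variance given all other signs.

**Proposition 1.** *If $\tau\ge C\sqrt{\log N}$ and $\beta\le1/(C\sqrt N)$, then every $\nu\in\mathcal M(\tau,\beta)$ satisfies*

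$$\operatorname{Var}f\le2\sum_jE\operatorname{Var}_jf\qquad\text{for all }f. \tag{10}$$

**Proof.** Draw $s,s'$ independently from $\nu$, and let $U$ be the set where they differ. Call the law of $s_U$, given $U$ and the common signs, a *difference law*. By (6), it is a symmetric member of $\mathcal M(\tau/\sqrt2,2\beta)$ with $h=0$.

Suppose that all difference laws of dimension at most $n$ have covariance at most $(1+\eta_n)I$. Since $\operatorname{Var}s_j=2P(j\in U)$,

$$\operatorname{Var}(\alpha\cdot s)=2E(\alpha_U\cdot s_U)^2\le(1+\eta_n)\sum_j\alpha_j^2\operatorname{Var}s_j .$$

The standardized signs thus have a Gram matrix of norm at most $1+\eta_n$. Consequently, $\sum_j\operatorname{Var}E[f\mid s_j]\le(1+\eta_n)\operatorname{Var}f$. Let $K_n$ be the best constant in (10) over the class in dimension $n$, so that $K_1=1$. Decomposing the variance with respect to each sign in turn gives

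$$n\operatorname{Var}f\le(1+\eta_n)\operatorname{Var}f+(n-1)K_{n-1}\sum_jE\operatorname{Var}_jf .$$

Hence $K_n\le K_{n-1}/(1-\eta_n/(n-1))$, and (10) follows whenever

$$\sum_{n=2}^N\frac{\eta_n}{n-1}\le\frac12 . \tag{11}$$

If $\beta=0$, Lemma 2 gives $\eta_n=28/\tau^2$, and (11) holds.

For general $\beta$, write a difference law as $R\nu_0$, where $\nu_0$ is the same law with $\Psi$ omitted. After enlarging $C$, the case just proved applies to $\nu_0$. It gives

$$\operatorname{Var}_{\nu_0}f\le\tfrac12\sum_jE_{\nu_0}(f(s)-f(s^j))^2 .$$

Taking $f=R$ yields $\operatorname{Var}_{\nu_0}R\le\frac n2(e^{2\beta}-1)^2(1+\operatorname{Var}_{\nu_0}R)$, so $\operatorname{Var}_{\nu_0}R=O(n\beta^2)$. Now let $X=\alpha\cdot s$ with $|\alpha|=1$. Since $(X(s)^2-X(s^j)^2)^2\le32\alpha_j^2(X^2+1)$, taking $f=X^2$ yields $\operatorname{Var}_{\nu_0}X^2=O(1)$. By Cauchy–Schwarz,

$$E_{\nu_0}[RX^2]\le1+28/\tau^2+O(\beta\sqrt n).$$

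Thus one may take $\eta_n=28/\tau^2+O(\beta\sqrt n)$, and (11) holds again. □

**Theorem 1.** *Let $W$ be $\tau$-smoothed, with $\tau\ge C\Delta_2\sqrt{\log N}$. Suppose that $\Psi(S)$ changes by at most $1/(C\sqrt N)$ under an exchange. For all data and offsets, the 1-exchange chain for*

$$\mu(S)\propto\exp\Big(\sum_{j\in S}h_j-\Psi(S)\Big)W(y(S))$$

*has $\mathrm{gap}\ge1/(4N(M-N))$.*

**Proof.** Draw $S,S'$ independently from $\mu$, and put $n=|S\setminus S'|$. Pair $S\setminus S'$ with $S'\setminus S$ by a uniformly random bijection. Condition on $S\cap S'$ and on the unordered pairs. What remains is a vector $s\in\{\pm1\}^n$ that records which member of each pair belongs to $S$. Write $S=S_s$ and $S'=S_{-s}$.

The conditional law is $\nu(s)\propto\mu(S_s)\mu(S_{-s})$. Also $y(S_{\pm s})=x\pm As$ for a fixed $x$, where the columns of $A$ are half the feature differences within pairs. By (6) and rescaling, Proposition 1 applies to $\nu$.

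For any $f$, the function $g(s)=f(S_s)-f(S_{-s})$ has mean zero under $\nu$. By (10) and the symmetry of $\nu$,

$$\begin{aligned}E_\nu g^2&\le\sum_{s,l}\min\{\nu(s),\nu(s^l)\}\,(g(s)-g(s^l))^2\\&\le4\sum_{s,l}\min\{\nu(s),\nu(s^l)\}\,(f(S_s)-f(S_{s^l}))^2 .\end{aligned}$$

Average over the conditioning. The left side becomes $2\operatorname{Var}_\mu f$, and a given $i\in S\setminus S'$ is paired with a given $j\in S'\setminus S$ with probability $1/n\le1$. Therefore

$$\operatorname{Var}_\mu f\le2\sum_S\sum_{i\in S,\,j\notin S}(f(S)-f(S^{ij}))^2\sum_{S':\,j\in S',\,i\notin S'}\min\{\mu(S)\mu(S'),\ \mu(S^{ij})\mu(S'^{\,ji})\}.$$

The map $S'\mapsto S'^{\,ji}$ is injective, so the inner sum is at most $\min\{\mu(S),\mu(S^{ij})\}$. The right side is then at most $4N(M-N)$ times the Dirichlet form of the chain. □

Theorem 1 applies to $W(y)=E\exp(-G(y+\tau\xi))$ for every convex $G$ that is finite on some open set, where $\xi$ is standard Gaussian. Here $G$ may be any positive multiple of the Kolmogorov–Smirnov statistic, written in terms of bin imbalances, or it may impose hard convex tolerances. The theorem counts exchanges and does not bound the cost of evaluating this integral. Taking $\kappa$ to be a point mass gives the chi-square objective of Nikolaev et al. (2013), with suitably weighted bin indicators as features.

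### 2.4. From Smooth Measures to Smoothed Weights

A given weight $e^{-F}$ need not be smoothed. The next result runs the heat equation backward approximately, to the accuracy that $k$ derivatives allow. The error itself can grow linearly with $d$, but each of its partial derivatives is small, and this is all that Theorem 1 requires.

**Proposition 2.** *Let $F$ satisfy Assumption 1 with $k\ge2$, and suppose that $F$ has bounded derivatives of every positive order. If $\theta=k^3\tau^2\le1/8$, there is a $\tau$-smoothed $W$ such that*

$$\sup_y\|\nabla(F+\log W)(y)\|_\infty\le Ck\,\theta^{(k-1)/2}\sqrt{\log(2d)} .$$

**Proof.** Write $H=\nabla^2F$ and $\Lambda=\frac12\sum_i\partial_i^2$. By (3), the absolute row sums of $H$ are at most 2, so $0\preceq H\preceq2I$.

*Step 1: Two dimension-free estimates.* For $1\le p\le k$, let $[Q]_p$ be the least $B$ such that, at every point and for all $\|z_l\|_\infty\le1$,

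$$\begin{aligned}|D^rQ[u,z_2,\dots,z_r]|&\le B\,r!\,\|u\|_1&&(1\le r\le p),\\|D^rQ[v,v,z_3,\dots,z_r]|&\le B\,r!\,v^\top Hv&&(2\le r\le p).\end{aligned}$$

Thus $[F]_k\le1$. Whenever the indices are positive,

$$[\Lambda Q]_{p-2}\le\tfrac12k^2[Q]_p,\qquad[\nabla Q\cdot\nabla Q']_{p-1}\le k^3[Q]_p[Q']_p . \tag{12}$$

The first bound holds because $\Lambda Q=\frac12E\,D^2Q[z,z]$ for a vector $z$ of independent uniform signs.

For the second, normalize $[Q]_p=[Q']_p=1$ and apply Leibniz's rule. Consider a term in which $l$ of the $r$ directions fall on $Q$. If one factor receives only directions $z_i$, it is a vector whose sup norm is bounded by the corresponding factorial. It can then be inserted as a further bounded direction in the other factor. The only remaining case has one copy of $v$ on each factor. That term equals $(Jv)\cdot(J'v)$, where $J,J'$ are symmetric and

$$\pm J\preceq(l+1)!\,H,\qquad\pm J'\preceq(r-l+1)!\,H .$$

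Since $H\preceq2I$, its modulus is at most $2(l+1)!(r-l+1)!\,v^\top Hv$. Finally, for $r\le k-1$,

$$2\sum_{l=0}^r\binom rl(l+1)!(r-l+1)!=2\,r!\binom{r+3}3\le k^3r! .$$

This proves (12).

*Step 2: A convex initial condition.* The function $e^{-U}$ solves the heat equation exactly when the residual

$$\mathcal R(U)=\partial_tU-\Lambda U+\tfrac12|\nabla U|^2$$

vanishes. Let $m=\lfloor k/2\rfloor-1$ and $F_0=F$, and define

$$(r+1)F_{r+1}=\Lambda F_r-\tfrac12\sum_{i+j=r}\nabla F_i\cdot\nabla F_j .$$

By (12) and induction, $[F_r]_{k-2r}\le k^{3r}$ for $r\le m$. For $-\tau^2\le t\le0$, put $P_t=\sum_{r=0}^mt^rF_r$. Then $P_0=F$ and $[P_t-F]_2\le1/7$. Hence $\nabla^2P_t\succeq\frac57H$, and $P_t$ is convex. Its residual is

$$\mathcal R(P)=-t^m\Lambda F_m+\tfrac12\sum_{i,j\le m,\ i+j\ge m}t^{i+j}\,\nabla F_i\cdot\nabla F_j .$$

By (12), the gradient of the sum has sup norm at most $Ck^4\theta^m$.

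*Step 3: Removing the linear term.* Define

$$Z_t=(-\tau^2)^m(e^{(t+\tau^2)\Lambda}-1)F_m+\int_{-\tau^2}^tm\,u^{m-1}(e^{(t-u)\Lambda}-1)F_m\,du,$$

omitting the integral if $m=0$. Then $Z_{-\tau^2}=0$ and $(\partial_t-\Lambda)Z=t^m\Lambda F_m$. The coefficients have total absolute mass at most $2\tau^{2m}$. Hence $\|\nabla Z_t\|_\infty\le4\theta^m$, and the absolute row sums of $\nabla^2Z_t$ are at most $8\theta^m$. It follows that $\tilde P=P+Z$ has Hessian row sums at most 12, and

$$\|\nabla\mathcal R(\tilde P)\|_\infty\le Ck^4\theta^m .$$

A sharper bound on $\nabla Z_0$ is also needed. Each $\partial_iF_m$ is $2k^{3m}$-Lipschitz in the sup norm, and $E\|\xi\|_\infty\le\sqrt{2\log(2d)}$. So, for $0\le u\le\tau^2$,

$$|(e^{u\Lambda}-1)\partial_iF_m|\le Ck^{3m}\tau\sqrt{\log(2d)} .$$

If $k$ is odd, then $k-2m=3$, and (12) gives the alternative bound $k^{3m+2}\tau^2$. For both parities,

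$$\|\nabla Z_0\|_\infty\le C\theta^{(k-1)/2}\sqrt{\log(2d)} . \tag{13}$$

*Step 4: Comparison with the exact solution.* Put $e^{-U_t}=e^{(t+\tau^2)\Lambda}\exp(-P_{-\tau^2})$ and $W=e^{-U_0}$. Since $P_{-\tau^2}$ is convex, $W$ is $\tau$-smoothed. The gradient of $U_t$ is an average of gradients of $P_{-\tau^2}$, so it is bounded. The vector $g=\nabla(U-\tilde P)$ is bounded, vanishes at $t=-\tau^2$, and satisfies

$$\partial_tg_i=\Lambda g_i-\nabla U\cdot\nabla g_i-(\nabla^2\tilde P\,g)_i-\partial_i\mathcal R(\tilde P).$$

The maximum principle and Gronwall's inequality give, at $t=0$,

$$\sup_y\|g\|_\infty\le Ce^{12\tau^2}\tau^2k^4\theta^m\le Ck\theta^{m+1}.$$

Since $\nabla(U_0-F)=g+\nabla Z_0$ and $m+1\ge(k-1)/2$, this bound and (13) complete the proof. □

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $F$ satisfy Assumption 1 with order $k\ge1$, and let*

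$$\sigma\ge C_1\,k^{3/2}\,\Delta_1\,N^{1/(2k)}\sqrt{\log(Nd)} .$$

*For all data and offsets, the 1-exchange chain for (2) with $w(y)=e^{-F(y/\sigma)}$ has*

$$\mathrm{gap}\ge\frac1{4N(M-N)} .$$

**Proof.** Divide the features and target by $\sigma$, and put $\varepsilon=\Delta_1/\sigma$. The rescaled features have diameter at most $\varepsilon$ in both $\ell_1$ and $\ell_2$. If $k=1$, apply Theorem 1 with $W\equiv1$ and $\Psi=F$.

Let $k\ge2$. Mollification preserves Assumption 1, and the gap is continuous in the weights. One may therefore assume that all derivatives of $F$ of positive order are bounded. Take $\tau=C\varepsilon\sqrt{\log N}$, with $C$ as in Theorem 1. Both $\sqrt\theta$ and $k\varepsilon\sqrt{\log(2d)}$ are then at most $(C/C_1)N^{-1/(2k)}$.

Let $W$ be given by Proposition 2, and put $\Psi=F+\log W$, so that $e^{-F}=We^{-\Psi}$. An exchange alters $\Psi$ by at most

$$Ck\varepsilon\sqrt{\log(2d)}\;\theta^{(k-1)/2}\le C\,(C/C_1)^kN^{-1/2}.$$

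For large $C_1$, Theorem 1 applies. □

With zero offsets, $F(y(S)/\sigma)$ varies by at most $N$ over all groups. The lazy chain is therefore within distance $\delta$ of equilibrium after $O(NM(N\log M+\log(1/\delta)))$ steps, from any starting group.

If $F$ has every order, choosing $k=\lceil\log N\rceil$ shows that $\sigma\ge C\Delta_1(\log N)^{3/2}\sqrt{\log(Nd)}$ suffices. This covers the log-cosh and soft-maximum measures of §2.1. For bin indicators of $K$ covariates, $\Delta_1\le2K$, whatever the number of bins.

## 3. Computational Analysis

This section shows that the exponent in Theorem 2 cannot be improved. A penalty of order $k$ can hide a periodic ripple of height about $\sigma^{-k}$. Many blocks of identical units amplify the ripple while nearly cancelling the convex part of the penalty.

### 3.1. Setup

For $\sigma\ge1$, put $\lambda=c_k\sigma^{-k}$ and

$$\varphi(t)=\varphi_0(t)-\log\big(1+\lambda\operatorname{sech}^2(t/4)\cos(2\pi\sigma t)\big). \tag{14}$$

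For small $c_k\in(0,1/2]$, the derivatives of the second term up to order $k$ are at most $\varphi_0''/2$ in modulus. By (5), $\varphi$ has order $k$ when $k\ge2$. When $k=1$, it is 1-Lipschitz. The penalty $\varphi(t)=|t|$, with $\lambda=\sigma^{-2}$, is treated at the same time.

Let $B_L(x)=4^{-L}\binom{2L}{L+x}$, and define

$$\rho(u)=\sum_{x\in\mathbb Z}B_L(x)\,e^{-\varphi((x-u)/\sigma)} .$$

**Lemma 3.** *For either penalty, all $L\ge1$, and all real $u$,*

$$\rho(u)\le\rho(0)\,e^{-c\lambda\operatorname{dist}(u,\mathbb Z)^2},\qquad\rho(1)\ge\frac L{L+1}\,\rho(0).$$

**Proof.** The second bound follows from the evenness of $\varphi$ and the inequality $B_L(x+1)+B_L(x-1)\ge\frac{2L}{L+1}B_L(x)$.

The characteristic function of $B_L$ is nonnegative. Hence the convolution of $B_L$ with a positive definite function is largest at zero. This applies to $\operatorname{sech}$, $\operatorname{sech}^3$, and $e^{-|t|}$.

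For (14), $\rho(u)=\rho_1(u)+\lambda\rho_3(u)\cos(2\pi u)$, where $\rho_r$ is the convolution of $B_L$ with $\operatorname{sech}^r(\cdot/4\sigma)$. Thus

$$\rho(u)\le\rho_1(0)+\lambda\rho_3(0)\max\{\cos(2\pi u),0\}.$$

Both $B_L(x)$ and $\operatorname{sech}^2(x/4\sigma)$ decrease with $|x|$. Chebyshev's association inequality, under weights proportional to $\operatorname{sech}(x/4\sigma)$, gives $\rho_3(0)\ge c\rho_1(0)$. The first bound follows.

For $\varphi(t)=|t|$, one has $\rho''=\rho/\sigma^2$ between consecutive integers, and $\rho\le\rho(0)$ at the integers. If $u$ has fractional part $f$, then

$$\rho(u)\le\rho(0)\,\frac{\cosh((f-1/2)/\sigma)}{\cosh(1/(2\sigma))}\le\rho(0)\,e^{-cf(1-f)/\sigma^2}.\qquad□$$

### 3.2. Hardness Results

**Theorem 3.** *Fix $k\ge1$ and $\delta>0$. Consider instances of (2) with zero offsets, $M=2N$, $d\le M$, and $w(y)=e^{-F(y/\sigma)}$, where $F$ has order $k$, the values $F(y(S)/\sigma)$ are computable in polynomial time, and*

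$$\sigma\ge\Delta_1N^{1/(2k)-\delta}.$$

*(a) Infinitely many such instances have $\mathrm{gap}\le\exp(-N^c)$, where $c=c(k,\delta)>0$.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1/2$ of $\mu$ on all such instances.*

*For $k\ge2$, separable measures suffice. Both conclusions also hold for $F(y)=\|y\|_1$, with the exponent $1/4-\delta$.*

**Proof.** Take an instance of the NP-complete problem Exact Cover by 3-Sets (Garey and Johnson 1979). Let it have $q$ sets, with $q$ large and every element in some set. Put $\sigma=q^a$ for a large constant integer $a=a(k,\delta)$.

Let $p=\varphi_0$ when (14) is used with $k\ge2$, and let $p(t)=|t|$ otherwise. Put

$$J=\lceil q^2/p(1/\sigma)\rceil,\qquad\omega=Jp(1/\sigma)\in[q^2,q^2+1].$$

Let $m$ be the least even integer above $Cq^5/\lambda$, with $C$ large, and let $L=qm$. Then $J\le m$.

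*Construction.* The pool consists of blocks of identical units. The *excess* of a block is the number of its selected units minus half its size.

- Each set $v$ has one block of size $2mL$, whose excess is written $mu_v$.
- Each set $v$ also has $m$ blocks of size $2L$, with excesses $x_{v1},\dots,x_{vm}$.
- One block of size $2L^2$ has zero features.

Thus $M=6L^2$. Taking $N=3L^2$ requires the excesses to sum to zero. The objective is

$$\sum_{v,l}\varphi\Big(\frac{x_{vl}+(-1)^lu_v}\sigma\Big)+J\sum_ep\Big(\frac{\sum_{v\ni e}u_v-1}\sigma\Big)+J\sum_vp\Big(\frac{u_v-1/2}\sigma\Big), \tag{15}$$

where $e$ ranges over the elements. Each numerator is an affine function of the selection and is taken as a coordinate of $y(S)$. The factor $J$ is realized by repeating coordinates. Every feature vector has $\ell_1$ norm at most $(m+4J)/m\le5$, and $d\le M$. Since $N=O(q^{12}\lambda^{-2})$, the required lower bound on $\sigma$ holds when $a$ is large. The instance has size polynomial in $q$.

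*The law of $u$.* Put $\psi(t)=p(t/\sigma)/p(1/\sigma)$. This function is even and convex, with $\psi(0)=0$, $\psi(1)=1$, and $1/4\le\psi(1/2)\le1/2$. Define

$$\mathcal E(u)=\sum_e\psi\Big(\sum_{v\ni e}u_v-1\Big)+\sum_v\big[\psi(u_v-\tfrac12)-\psi(\tfrac12)\big].$$

Summing over the other blocks shows that $u$ has probability proportional to

$$\Gamma(u)=e^{-\omega\mathcal E(u)}\prod_v\left[\frac{B_{mL}(mu_v)}{B_{mL}(0)}\Big(\frac{\rho(u_v)}{\rho(0)}\Big)^m\right]E\,\frac{B_{L^2}(X+m\sum_vu_v)}{B_{L^2}(0)} .$$

Here $X=\sum_{v,l}x_{vl}$, and the $x_{vl}$ are independent with laws proportional to $B_L(x)\exp(-\varphi((x+(-1)^lu_v)/\sigma))$.

*Exact covers have large weight.* Let $u$ be the indicator vector of an exact cover, so that $\mathcal E(u)=0$. The alternating signs give $EX=0$. The weight $e^{-\varphi(t)}$ lies between a decreasing function of $|t|$ and three times that function. The association inequality therefore gives $\operatorname{Var}x_{vl}\le3(L/2+1)\le5L$. Hence $\operatorname{Var}X\le5L^2$, and $|X+m\sum_vu_v|\le5L$ with probability at least $1/2$. Now use Lemma 3 and the bound $B_n(t)/B_n(0)\ge e^{-2t^2/n}$ for $|t|\le n/2$. They give $\Gamma(u)\ge c$.

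*Other values have small weight.* Put $r=\max_v\operatorname{dist}(u_v,\mathbb Z)$. Call $u$ *good* if $r\le1/(16q)$ and its nearest integer vector is the indicator of an exact cover. Call it *bad* otherwise. By convexity, each bracket in $\mathcal E$ is at least $-\min\{2r,1/2\}$.

If $r>1/(16q)$, Lemma 3 and the choice of $m$ give

$$\Gamma(u)\le\exp\big(\omega q/2-c\lambda m/(256q^2)\big)\le e^{-\omega/8}.$$

If $r\le1/(16q)$ and $u$ is bad, then either some $u_v$ rounds outside $\{0,1\}$, or some covering equation is violated by at least $1/2$. One term of $\mathcal E$ is then at least $1/4$, so $\mathcal E(u)\ge1/4-2qr\ge1/8$. Again $\Gamma(u)\le e^{-\omega/8}$. There are only $\exp(O(q\log q))$ values of $u$, so the bad values have total weight at most $e^{-q^2/16}$.

*Conclusion.* If an exact cover exists, a draw from $\mu$ is good with probability $1-o(1)$. A sampler as in (b) would thus find a verifiable cover with probability at least $1/2-o(1)$. This proves (b).

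For (a), take $q$ copies of one triple, so that there are $q$ exact covers. An exchange moves each $u_v$ by at most $1/m$. The chain must therefore visit a bad value to pass from one cover to another. Some cover has a good region of probability at most $1/2$, and that region has weight at least $c$. Testing the gap on its indicator gives $\mathrm{gap}\le Ce^{-q^2/16}$. Since $N$ is polynomial in $q$, this proves (a).

It remains to restore convexity when (14) is used with $k=1$. Let $G(s)$ be the value of (15) as a function of the selection signs $s\in\{\pm1\}^M$. One sign change alters $G$ by at most $5/\sigma$. Use the new features $a_j=10e_j$ and the target $b=(5,\dots,5)$, so that $y(S)=5s$ and $\Delta_1=20$. The function

$$F(y)=\max_{s'\in\{\pm1\}^M}\{G(s')+s'\cdot y-5M/\sigma\}$$

is convex and 1-Lipschitz in $\ell_1$, and $F(5s/\sigma)=G(s)$. It defines the same law $\mu$. □

### 3.3. Discussion of Results

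Theorems 2 and 3 together establish (1), and both rest on the same quantity. After $k$ derivatives have been used, what cannot be represented by Gaussian smoothing changes by about $(\Delta_1/\sigma)^k$ per exchange. Changes smaller than $N^{-1/2}$ are harmless, whereas polynomially larger ones can encode an NP-complete problem.

Two consequences for BOSS follow. First, within each smoothness class, larger neighborhoods or more elaborate algorithms cannot improve the worst-case exponent of the 1-exchange chain unless NP = RP. Second, changing the measure can improve it greatly. Sampling under the difference-of-means objective is hard at scale $\Delta_1N^{1/4-\delta}$, while its log-cosh version mixes at a polylogarithmic multiple of $\Delta_1$.

## 4. Research Directions

The threshold (1) is sharp for each class of measures, but an individual measure may behave better than its class. For $\|y\|_1$, the results place the critical exponent between $1/4$ and $1/2$. Theorem 1 covers a smoothed Kolmogorov–Smirnov criterion, but Theorem 3 does not explain the stall observed with the unsmoothed statistic on simulated data. That would require an average-case analysis.

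The logarithmic factor and the factor $k^{3/2}$ in Theorem 2 are not claimed to be optimal. It would also be useful to remove the Lipschitz condition from Assumption 1 when $k\ge2$, and to determine the threshold without condition (4).

Finally, under the hypotheses of Theorem 2, the spread of estimates across sampled control groups is a property of an explicit law that can be simulated efficiently. Relating that spread to the sampling error of the treatment effect estimate requires assumptions on responses or on treatment assignment, and remains a separate statistical problem.
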